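# A STRONG APPROXIMATION OF MAXIMAL DEVIATIONS OF KERNEL DENSITY ESTIMATES BY THE BROWN–RESNICK PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized weighted maximal deviation $Z_n$ of a kernel density estimate from its mean has a double exponential limit law. We describe the whole sequence $(Z_n)$. On a suitable probability space $Z_n-\zeta(\tau_n)\to0$ almost surely, with an explicit rate, where $\zeta$ is the stationary Brown–Resnick process and $\tau_n\asymp\log^2n$. This holds in every dimension for compactly supported Lipschitz (and some rougher continuous) kernels, monotone bandwidths of polynomial order, and densities and weights that satisfy a logarithmic continuity condition and a tail condition. We deduce integral tests for both the upper and the lower envelope of $Z_n$. We also find the exact limiting probability that a band holds simultaneously for all sample sizes from $m$ on.

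**Keywords:** kernel density estimators, strong approximation, Brown–Resnick process, integral tests, confidence sequences.

## 1. Introduction

For independent observations $X,X_1,X_2,\dots$ with a common density $f$ on $\mathbb R^d$, a kernel $K$, bandwidths $h_n$ and a weight $\psi\ge0$, put

$$f_n(t)=\frac1{nh_n^d}\sum_{k=1}^nK\Big(\frac{t-X_k}{h_n}\Big),\qquad \beta_n(B)=\sqrt{nh_n^d}\,\sup_{t\in B}\psi(t)|f_n(t)-\mathbf Ef_n(t)|.$$

We normalize so that $\int K^2=1$ and the function $w=\psi\sqrt f$ has maximum 1. Write $\ell_n=\log h_n^{-d}$.

Two kinds of limit theorem are known for $\beta_n$. The first goes back to Bickel and Rosenblatt [1] and was proved for general weights by Giné, Koltchinskii and Sakhanenko [2] and by Kartashov and Sakhanenko [3]. For suitable constants $A_n$,

$$Z_n:=A_n\big(\beta_n(\mathbb R^d)-A_n\big)\quad\text{satisfies}\quad \mathbf P(Z_n\le x)\to e^{-e^{-x}}.\tag{1}$$

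The second is the law of the logarithm [4, 5, 6]:

$$\beta_n(\mathbb R^d)/\sqrt{2\ell_n}\to1\quad\text{a.s.}\tag{2}$$

Relation (1) is precise, but concerns one sample size. Relation (2) concerns all sample sizes, but says only that $Z_n=o(\log n)$. Neither tells us how the error evolves as data accumulate, or how likely a confidence band is to fail at some later time.

Our aim is a theorem that contains (1) and (2) and answers these questions. Under the assumptions of Subsection 2.1, which require in particular a sufficiently regular continuous kernel and bandwidths of polynomial order, we construct a stationary process $\zeta$ such that

$$Z_n-\zeta(\tau_n)\to0\quad\text{a.s.},\qquad\text{where}\quad \tau_n=\sum_{k\le n}\frac{2\ell_k}k .\tag{3}$$

The law of $\zeta$ does not depend on the density, the weight, the kernel, the bandwidths or the dimension. One consequence is that, with $\log_k$ denoting the $k$-fold iterated logarithm, almost surely

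$$\limsup_{n\to\infty}\frac{Z_n-2\log_2n}{\log_3n}=1,\qquad \liminf_{n\to\infty}\,(Z_n+\log_3n)=-\log2 .\tag{4}$$

The results are stated in Subsection 2.2 and compared with earlier work in Subsection 2.3.

## 2. Main results

**2.1. Main assumptions.** We use the maximum norm on $\mathbb R^d$ and put $\lambda_n=\sqrt{nh_n^d\ell_n}$.

**(A)** The density $f$ is bounded, and $\psi\ge0$ is a locally bounded Borel function.

**(H)** The sequence $h_n\in(0,1)$ does not increase, $nh_n^d$ does not decrease, and $n^{-1+\eta_0}\le h_n^d\le n^{-\eta_0}$ for some $\eta_0>0$ and all large $n$.

**(K)** The kernel is Hölder continuous of some positive order, vanishes outside $[-1/2,1/2]^d$, has $\int K^2=1$, and for some $1<\alpha\le2$
$$\int(K(x+y)-K(x))^2dx=O(|y|^\alpha).$$

**(D)** There is a finite union $D$ of nondegenerate compact boxes on which $f$ and $\psi$ are positive and $\max_Dw=1$. The moduli of continuity of $\psi$ on $D$, and of $f$ on a neighbourhood of $D$, are $O(1/|\log\delta|)$.

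**($\overline D$)** For some $r>0$ the function $\hat w(t)=\psi^2(t)\sup_{|y-t|\le r}f(y)$ satisfies $\sup_{t\notin D}\hat w(t)<1$ and tends to zero at infinity. Moreover, with $\overline\psi(x)=\sup_{|y-x|\le r}\psi(y)$,

$$\sum_n\mathbf P\big(\overline\psi(X)>\varepsilon\lambda_n\big)<\infty\quad\text{for all }\varepsilon>0.\tag{5}$$

A normalized Lipschitz kernel with the stated support satisfies (K) with $\alpha=2$. Conditions (A), (D) and ($\overline D$) hold, for example, in the following cases:

- $\psi$ is the constant $(\max f)^{-1/2}$ and $f$ is any Hölder density on $\mathbb R^d$;
- $\psi=f^{-1/2}\mathbf 1_D$ and $f$ is a Hölder density positive on $D$;
- $f$ is normal, $h_n^d=n^{-\eta}$, and $\psi$ is proportional to $f^{-b}$ with $0<b<(1-\eta)/2$.

Throughout, $A_n$ is the smallest $e^{-1}$-quantile of $\beta_n(D)$, and $Z_n$ is defined by (1). Other choices are discussed in Remark 4.

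**2.2. Main results.** Let $W$ be a standard two-sided Brownian motion. Denote by $\nu$ the measure on $C(\mathbb R)$ that is the distribution of the path $y+W(\tau)-|\tau|/2$ when $y$ is distributed according to $e^{-y}dy$. This measure is invariant under shifts of $\tau$ [7, 8]. The *Brown–Resnick process* $\zeta$ is the pointwise maximum of the paths of a Poisson process with intensity $\nu$. It is continuous and stationary, and $\mathbf P(\zeta(\tau)\le x)=e^{-e^{-x}}$.

**Theorem 1.** *Under the assumptions of Subsection 2.1, $A_n=\sqrt{2\ell_n}+O(1)$, and the observations can be defined on one probability space with a Brown–Resnick process $\zeta$ so that*
$$Z_n=\zeta(\tau_n)+O\big((\log n)^{(1-\alpha)/2}(\log\log n)^5\big)\quad\text{a.s.}$$

In particular, the process $v\mapsto Z_{\lfloor n(1+v/A_n^2)\rfloor}$ converges weakly to $\zeta$, uniformly on compact intervals. So the maximal deviation is renewed after about $n/\log n$ further observations.

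**Theorem 2.** *Let the assumptions of Subsection 2.1 hold.*

*(a) If $x_n$ does not decrease, then $\mathbf P(Z_n>x_n\text{ i.o.})$ is $0$ or $1$ according as the series $\sum_n\frac{\log n}n\,e^{-x_n}$ converges or diverges.*

*(b) If $0<\mu_n\uparrow\infty$, then $\mathbf P(Z_n\le-\log\mu_n\text{ i.o.})$ is $0$ or $1$ according as the series $\sum_n\frac{\log n}n\,\mu_n^2e^{-\mu_n}$ converges or diverges.*

Taking $x_n=2\log_2n+c\log_3n$ and $\mu_n=c\log_2n$ gives (4).

**Theorem 3.** *Let the assumptions of Subsection 2.1 hold, let $x\in\mathbb R$, and let $m\to\infty$.*

*(a) For every bounded non-increasing probability density $g$ on $[1,\infty)$,*
$$\mathbf P\Big(Z_n\le x+\log\frac{\tau_m}{2g(\tau_n/\tau_m)}\ \text{ for all }n\ge m\Big)\to e^{-e^{-x}}.$$
*The boundary is $+\infty$ where $g$ vanishes.*

*(b) If $h_n^d=cn^{-\eta}$ for large $n$, then*
$$\mathbf P\Big(\sup_{n\ge m}\sup_t\psi(t)|f_n(t)-\mathbf Ef_n(t)|\le\frac{A_m+x/A_m}{\sqrt{mh_m^d}}\Big)\to\exp\Big(-\frac{2-\eta}{1-\eta}\,e^{-x}\Big).$$

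**Remark 4.** Suppose that (1) also holds with other constants $A_n'$, such as the explicit ones in [2, 3]. Convergence of types gives $A_n(A_n'-A_n)\to0$, so using $A_n'$ changes $Z_n$ by $o(1)$ a.s. Then (3), (4) and Theorems 2(a) and 3 remain valid.

Suppose further that $\psi=f^{-1/2}\mathbf 1_D$, that $\int K>0$, and that $\hat f_n=f_n/\int K$ has bias $o(1/\lambda_n)$ uniformly on $D$. Replacing $f$ by $\hat f_n$ in the weight, and $\mathbf E\hat f_n$ by $f$, again changes $Z_n$ by $o(1)$ a.s. Theorem 3(a) then gives bands for $f$ that hold for all $n\ge m$ with asymptotically exact probability.

**2.3. Comparison with earlier work.** Unlike [3], we allow any dimension, need only an upper bound in (K), and assume no piecewise monotonicity. In other respects we assume more: monotone bandwidths, a bounded density that is continuous across $\partial D$, and a stronger condition outside $D$. A series condition of the type (5) is already necessary for (2) in the setting of [6].

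The restriction $\alpha>1$ excludes kernels with jumps. For them the change of bandwidth moves the estimate as much as the new observations do, and we make no claim.

The Gaussian approximations in [9, 10, 11] are sharp or nearly sharp at a fixed sample size. The Brown–Resnick process is known as a weak limit of maxima of independent Gaussian processes [7, 8]. The result closest to ours is that of Kabluchko [12], who obtained it as a weak limit of spatial maxima of stationary space–time Gaussian fields. Such limits concern bounded intervals of the clock $\tau$, whereas Theorems 2 and 3 need the whole half-line.

Strong approximation of maxima of independent variables by extremal processes is due to Deheuvels [13]. Tests related to Theorem 2(a) were found for Wiener increments in [14] and for random fields in [15]. Theorem 3(a) is an analogue of the boundary crossing theorems for sums in [16, 17].

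In the proof, the use of Ehrhard's inequality to study tails of suprema is classical (see [18]). The exponential weights in Subsection 5.4 are borrowed from Dieker and Yakir [19].

## 3. Proofs of main results

**3.1. Main auxiliary propositions.** Positive constants $c,C$ may change from line to line. Define $s_\tau$ and $\log h(\tau)$ by linear interpolation of the values $\log n$ and $\log h_n$ at $\tau=\tau_n$. Put
$$u_\tau=\sqrt{2\log h(\tau)^{-d}},\qquad \epsilon_\tau=u_\tau^{1-\alpha}\log^5\tau .$$
Then $s_\tau\asymp u_\tau^2\asymp\sqrt\tau$ and $ds/d\tau=u_\tau^{-2}(1+O(e^{-s_\tau}))$. By (H), $u^2$ is a non-decreasing Lipschitz function of $s$.

Let $\mathbb B$ be Gaussian white noise on $\mathbb R\times\mathbb R^d$ with control measure $ds\,f(x)dx$. For $t\in D$ introduce the unit vectors $\theta_\tau\in L^2(ds)$ and $k_{\tau,t}\in L^2(f\,dx)$ by
$$\theta_\tau(s)\propto e^{s/2}\mathbf 1\{s_\tau/2<s\le s_\tau\},\qquad k_{\tau,t}(x)\propto K\big((t-x)/h(\tau)\big).$$
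Put
$$\xi_\tau(t)=\mathbb B(\theta_\tau\otimes k_{\tau,t}),\qquad \sigma_\tau^2(t)=\psi^2(t)\int K^2(y)f(t-h(\tau)y)\,dy,$$
$$G_\tau(t)=\sigma_\tau(t)\xi_\tau(t),\qquad \gamma_\tau=\max_{t\in D}|G_\tau(t)|.$$

**Proposition 5.** *The observations and $\mathbb B$ can be coupled so that, for some $c>0$,*
$$\mathbf P\big(|\beta_n(D)-\gamma_{\tau_n}|>n^{-c}\big)=O(n^{-2}).$$
*Moreover, $\limsup\beta_n(\mathbb R^d\setminus D)/\sqrt{2\ell_n}<1$ a.s.*

**Proposition 6.** *There are numbers $a_\tau=u_\tau+O(1)$ such that, uniformly in $|y|\le1$ and $|v|\le1$,*
$$\mathbf P(\gamma_\tau\le a_\tau+y/u_\tau)=e^{-e^{-y}}+O(\epsilon_\tau),\qquad a_{\tau+v}-a_\tau=O(\epsilon_\tau/u_\tau).\tag{6}$$
*The noise $\mathbb B$ can be coupled with a Brown–Resnick process so that $u_\tau(\gamma_\tau-a_\tau)=\zeta(\tau)+O(\epsilon_\tau)$ a.s. as $\tau\to\infty$.*

These propositions are proved in Sections 4 and 5.

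**3.2. Proof of Theorem 1.** Join the two couplings along $\mathbb B$. By Proposition 5 and (6),
$$A_n=a_{\tau_n}+O(\epsilon_{\tau_n}/u_{\tau_n}).\tag{7}$$
Lemma 7 below shows that $\zeta(\tau)=O(\log\tau)$ a.s. Hence $\beta_n(D)/\sqrt{2\ell_n}\to1$, and so $\beta_n(\mathbb R^d)=\beta_n(D)$ for all large $n$. Since $A_n/u_{\tau_n}=1+O(1/u_{\tau_n})$, the theorem follows. □

**3.3. Properties of the Brown–Resnick process.** Let $J(z)$ be the integer at which the path $z$ is largest among all integers. It is defined $\nu$-a.e. Put
$$H(T)=\mathbf E\exp\max_{0\le v\le T}\big(W(v)-v/2\big).$$
The classical value of Pickands' constant for Brownian motion gives $H(T)/T\to1/2$.

**Lemma 7.** *(a) Let $i$ be a large integer and $L=\log i$. Outside a set of $\nu$-measure $O(i^{-2})$, a path exceeding $-L$ somewhere on $[i,i+1]$ satisfies $z(i)>-3L/2$ and $|J(z)-i|\le L^3$.*

*(b) Almost surely $\zeta(\tau)=O(\log\tau)$, and the oscillation of $\zeta$ on $[\tau_n,\tau_{n+1}]$ tends to zero.*

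*(c) If $x(\cdot)$ does not decrease on $[\tau_*,\infty)$, then for every $T>0$*
$$\frac12\int_{\tau_*}^\infty e^{-x(\tau)}d\tau\le\nu\{z(\tau)>x(\tau)\text{ for some }\tau\ge\tau_*\}\le\frac{H(T)}T\int_{\tau_*}^\infty e^{-x(\tau)}d\tau+H(T)e^{-x(\tau_*)}.$$

*Proof.* Represent the path as $y+W(\tau-i)-|\tau-i|/2$. Paths with $y\le-3L/2$ that reach $-L$ on $[i,i+1]$ have measure at most $e^{-cL^2}$. Paths with $y>-3L/2$ have measure $i^{3/2}$, and $|J-i|>L^3$ has conditional probability at most $e^{-cL^3}$. This proves (a).

Among the paths with $y>-3L/2$, those oscillating by more than $1/i$ on some subinterval of $[i,i+1]$ of length $i^{-3}$ have measure $O(i^{-2})$. So do the paths exceeding $2L$ on $[i,i+1]$. Paths staying above $-L$ on $[i,i+1]$ have measure at least $ci$. The Borel–Cantelli lemma gives (b).

For (c), split the half-line into intervals of length $T$. Paths exceeding a level $x$ on one interval have measure $e^{-x}H(T)$, which gives the upper bound. Let $x_k$ be the value of the boundary at the right end of the $k$th interval. Consider the paths that exceed $x_k$ on that interval and never afterwards. These sets are disjoint for different $k$, and their measures are
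$$e^{-x_k}\lim_{S\to\infty}\big(H(T+S)-H(S)\big)=e^{-x_k}T/2.$$
Sum over $k$ and let $T\to0$. □

**3.4. Proof of Theorem 2.** Part (a) follows from Theorem 1 and Lemma 7(b),(c), applied to the boundaries equal to $x_n\pm1$ on $[\tau_n,\tau_{n+1})$.

For (b), put $\mu(\tau)=\mu_n$ on $[\tau_n,\tau_{n+1})$. The series converges together with $\int\mu^2e^{-\mu}d\tau$. Assume first that
$$\tfrac12\log\tau_n\le\mu_n\le2\log\tau_n .\tag{8}$$
Then $\mu_n\epsilon_{\tau_n}\to0$, so the error in Theorem 1 is absorbed by changing $\mu_n$ to $\mu_n\pm1$. Choose points $v_k$ among the $\tau_n$ with $v_{k+1}-v_k\sim\log^{-2}v_k$. The series converges together with $\sum_ke^{-\mu(v_k)}$.

Paths staying above $-\log(\mu(v_k)-1)$ throughout $[v_k,v_{k+1}]$ have measure at least
$$(\mu(v_k)-1)\big(1-C\sqrt{v_{k+1}-v_k}\big)\ge\mu(v_k)-C.$$
So $\zeta$ falls to that level on this interval with probability at most $Ce^{-\mu(v_k)}$. This settles the convergent case.

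In the divergent case put $m_k=\mu(v_k)+1$ and $E_k=\{\zeta(v_k)\le-\log m_k\}$, so that $\mathbf P(E_k)=e^{-m_k}$. A direct calculation gives
$$\nu\{\max(z(0),z(v))>x\}=2\Phi(\sqrt v/2)e^{-x},$$
where $\Phi$ is the standard normal distribution function. Hence, for $k<l$ and $v=v_l-v_k$,
$$\mathbf P(E_kE_l)\le\mathbf P(E_k)\,e^{-cm_k\min(\sqrt v,1)},\qquad \mathbf P(E_kE_l)\le\mathbf P(E_k)\mathbf P(E_l)\,e^{2m_l(1-\Phi(\sqrt v/2))}.$$
If $v\le\log v_k$, then $m_k\sqrt v\ge c\sqrt{l-k}$. There are $O(\log^3v_k)$ such $l$, so the first bound sums over them to at most $C\mathbf P(E_k)$. If $v>\log v_k$, then $m_l\le Cv$, and the last factor in the second bound tends to 1 as $k\to\infty$, uniformly in $l$. The Kochen–Stone lemma [20] gives $\mathbf P(E_k\text{ i.o.})=1$.

It remains to remove (8). By monotonicity, convergence of the integral forces $\mu_n\ge\log\tau_n$ for large $n$, and we may replace $\mu_n$ by $\min(\mu_n,2\log\tau_n)$. For the same reason, divergence persists when $\mu_n$ is raised to $\max(\mu_n,\frac12\log\tau_n)$. We may then truncate at $2\log\tau_n$, because the events corresponding to $2\log\tau_n$ occur only finitely often. □

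**3.5. Proof of Theorem 3.** By Theorem 1 and Lemma 7(b), we may replace the sequence $Z_n$ by the process $\zeta$, at the cost of an arbitrarily small vertical shift of the boundary.

In (a) the boundary satisfies $\frac12\int_{\tau_m}^\infty e^{-x(\tau)}d\tau=e^{-x}$ and $e^{-x(\tau_m)}\to0$. Apply Lemma 7(c), and let first $m$ and then $T$ tend to infinity.

In (b) the boundary for $Z_n$ is
$$A_n\big[(A_m+x/A_m)(n/m)^{(1-\eta)/2}-A_n\big].$$
Put $v=\tau_n-\tau_m$. By (6) and (7), $A_m(A_n-A_m)=o(1+v)$ uniformly in $n\ge m$. So the boundary converges to $x+(1-\eta)v/2$, uniformly for bounded $v$. It is also at least $cv-C$ for all $n\ge m$, as one sees by treating $n\le m^2$ and $n>m^2$ separately. Lemma 7(c) therefore controls large $v$.

The limit is thus $\exp(-e^{-x}\mathbf Ee^M)$, where $M=\sup_{v\ge0}(W(v)-(2-\eta)v/2)$. Since $M$ is exponential with parameter $2-\eta$, we have $\mathbf Ee^M=(2-\eta)/(1-\eta)$. □

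## 4. Proof of Proposition 5

**4.1. A coupling for all sample sizes.** A crude polynomial rate is enough. Write $h=h_n$, $N=nh^d$ and $g_{n,t}(\rho,x)=\mathbf 1\{\sqrt n<\rho\le n\}K((t-x)/h)$.

**Lemma 8.** *There are $c>0$ and a white noise $\mathbb W$ on $(0,\infty)\times\mathbb R^d$ with control measure $d\rho\,f(x)dx$ such that, for each bounded cube $Q$,*
$$\mathbf P\Big(\sup_{t\in Q}\big|N(f_n(t)-\mathbf Ef_n(t))-\mathbb W(g_{n,t})\big|>n^{-c}\sqrt N\Big)=O(n^{-2}).$$

*Proof.* Attach to the observations the arrival times of an independent unit rate Poisson process. This gives a Poisson process $\Pi$ with intensity $d\rho\,f(x)dx$. Let $\tilde\Pi=\Pi-\mathbf E\Pi$ and $\kappa=\eta_0/10$.

Divide each strip $(2^k,2^{k+1}]\times\mathbb R^d$ into boxes whose duration is of order $2^{k(1-\kappa)}$ and whose base is a cube of volume $2^{-k(1-2\kappa)}$. By the Komlós–Major–Tusnády theorem [21], a centred Poisson variable of variance $\lambda$ can be coupled with a centred normal variable of the same variance so that their difference has subexponential norm at most $C\log(2+\lambda)$. Do this independently in all boxes, and complete the normal variables to a white noise $\mathbb W$.

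Fix $t$, write $g=g_{n,t}$, and let $g^0$ be the same function with time interval $(0,n]$. On each box contained in $(n^{1-\kappa},n]\times\mathbb R^d$, let $\bar g$ equal the value of $g$ at the centre of the box. Put $\bar g=0$ elsewhere.

The bases of these boxes have sides at most $n^{-c}h$. So the bounded functions $g-\bar g$ and $g^0-\bar g$ have squared $L^2$ norms at most $n^{-c}N$. Also, $\bar g\ne0$ on at most $n^{-c}N$ boxes. Since $N\ge n^{\eta_0}$, Bernstein's inequality bounds each of
$$\tilde\Pi(g^0-\bar g),\qquad(\tilde\Pi-\mathbb W)(\bar g),\qquad\mathbb W(\bar g-g)$$
by $n^{-c}\sqrt N$ in absolute value, outside an event whose probability is smaller than every power of $1/n$.

Outside another such event, the $n$th arrival is within $\sqrt n\log n$ of $n$, and
$$\big|N(f_n(t)-\mathbf Ef_n(t))-\tilde\Pi(g^0)\big|\le C(h^d\sqrt n\log n+\log^2n)\le n^{-c}\sqrt N .$$
Take a union bound over a grid in $Q$ of mesh $n^{-C}$. Between grid points use the Hölder continuity of $K$ and, for $\mathbb W$, the inequalities of Dudley and Borell [18]. □

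Let $\mathbb B(\chi)$ be the value of $\mathbb W$ on the function $\rho^{-1/2}\chi(\log\rho,x)$. Then
$$\psi(t)\mathbb W(g_{n,t})/\sqrt N=(1-n^{-1/2})^{1/2}G_{\tau_n}(t).$$
Since $\mathbf P(\gamma_{\tau_n}>\log n)=O(n^{-2})$, the first assertion of Proposition 5 follows.

**4.2. The region outside $D$.** Put $u=\sqrt{2\ell_n}$. Fix a small $\varepsilon>0$ and a cube $Q\supset D$ outside which $\hat w\le\varepsilon$.

*Points of $Q\setminus D$.* For $2^k\le n\le2^{k+1}$, cover $Q$ by $O(e^{u^2/2})$ cubes of side $h_{2^k}$. On each cube the supremum of $\psi(t)|\mathbb W(g_{n,t})|/\sqrt N$ over these $n$ and $t\notin D$ has bounded mean. The variances are at most $v_0=\sup_{t\notin D}\hat w(t)$. Take $\vartheta\in(\sqrt{v_0},1)$. By Borell's inequality, the level $\vartheta u$ is exceeded on some cube with probability at most $e^{-ck}$. Now use Lemma 8.

*Points $t\notin Q$ with $\psi(t)>\varepsilon\lambda_n$.* By (5) and (H), $\max_{k\le n}\overline\psi(X_k)=o(\lambda_n)$ a.s. Hence for large $n$ we have $f_n(t)=0$ at all these points. Also
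$$\sqrt N\psi(t)|\mathbf Ef_n(t)|\le C\sqrt N\,\hat w(t)/\psi(t)\le C/u.$$

*Points $t\notin Q$ with $\psi(t)\le\varepsilon\lambda_n$.* Here one observation contributes at most $C\varepsilon u$ to the weighted deviation. Call a unit lattice cube light if its probability is less than $n^{-4}$. With probability at least $1-n^{-2}$, no light cube contains two of $X_1,\dots,X_n$. The deviation is then at most $C\varepsilon u$ at every $t$ whose kernel window meets only light cubes.

The other points lie within distance 1 of at most $n^4$ cubes. At each such point Bernstein's inequality bounds the probability of a deviation above $u/4$ by $2e^{-cu^2/\varepsilon}$. Cover these points by polynomially many cubes of side $n^{-C}$. In each, choose a point at which $\psi$ is at least half its supremum over the points under consideration. For small $\varepsilon$, a union bound and the Hölder continuity of $K$ show that the deviation is eventually below $2u/3$. Proposition 5 is proved. □

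## 5. Proof of Proposition 6

We attach an exact Brownian path to every high peak of $G_i$, for integer $i$. A peak persists over several integer times, so we retain one of its copies at random. The retained paths are close to a Poisson process with intensity close to $\nu$. Small vertical shifts then make the intensity exact.

**5.1. Main considerations.** For a large $i$, not necessarily an integer until Subsection 5.3, write
$$u=u_i,\quad h=h(i),\quad \epsilon=\epsilon_i,\quad L=\log i,\quad T=2L^3 .$$
A quantity is *negligible* if it is $O(i^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $x\approx y$ for $|x-y|\le C\epsilon$. *Cells* are the nonempty intersections of $D$ with the closed cubes of the lattice $h\mathbb Z^d$. Let $e_v$ be $\operatorname{sign}v$ times the indicator of the interval between $s_i$ and $s_i+v/u^2$.

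For $|v|\le u^2$ and $t,t'\in D$ with $|t-t'|\le Ch$ we have

$$\sigma_i(t)=w(t')+O(u^{-2}),\qquad|\sigma_{i+v}(t)-\sigma_i(t)|\le Cu^{-2}(|v|/u^2)^{\alpha/2},\tag{9}$$

$$\|k_{i+v,t'}-k_{i,t}\|\le C\big(|v|/u^2+|t-t'|/h\big)^{\alpha/2},\tag{10}$$

$$\langle\theta_i,\theta_{i+v}\rangle=1-\frac{|v|}{2u^2}+O\Big(\frac{1+v^2}{u^4}\Big),\qquad\|\theta_{i+v}-\theta_i-e_v\|\le C\,\frac{1+|v|}{u^2}.\tag{11}$$

Indeed, mollifying $K$ at scale $\delta$ changes it by $O(\delta^{\alpha/2})$ in $L^2$ and produces a gradient of norm $O(\delta^{\alpha/2-1})$. Hence $\|K(e^\delta\cdot)-K\|_2=O(\delta^{\alpha/2})$, which gives (10). For (9) use (D), subtracting the constant $f(t)$ from $f$ in the integral that defines $\sigma^2$. Relations (11) are a direct calculation.

Put
$$I(x)=h^{-d}\int_De^{-x^2/2w^2(t)}dt,$$
and define $b=b_i>0$ by $I(b)=1$. By (D), the set $\{t\in D:w(t)\ge1-1/u\}$ has volume at least $e^{-Cu}$. Since $h^{-d}=e^{u^2/2}$, this gives $b=u+O(1)$. Also $x\le-(\log I)'(x)\le Cx$, so $b_\tau-b_i=O(1/u)$ when $|\tau-i|=O(u^2)$. For $x=O(u)$, the sum of $e^{-x^2/2w^2(t)}$ over one point $t$ from each cell is of order $I(x)$.

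Fix an arbitrarily large constant $C_0$. Call a vector $\phi=\theta_\tau\otimes k_{\tau',t}$ with $|\tau-i|,|\tau'-i|\le T$ *high* if
$$w(t)|\mathbb B(\phi)|\ge b-C_0L/u.$$
We say that it lies in any cell containing $t$. Call $\chi$ *admissible* for $\phi$ if it is a sum of at most four terms $\pm\theta_\rho\otimes k_{\rho',t'}$ or $\pm e_v\otimes k_{\rho',t'}$, where
$$\rho,\rho'\in[i/C_0,\,i+T],\qquad|v|\le T,\qquad|t'-t|\le C_0h(\rho').$$

**Lemma 9.** *Each cell contains a high vector with probability at most $e^{-cu^2}$, and the sum of these probabilities is at most $i^C$. The expected number of cells containing a high vector that violates*
$$w(t)\ge1-C_1/u,\qquad w(t)|\mathbb B(\phi)|\le b+L^2/u,\tag{12}$$
*or that violates*
$$|\mathbb B(\chi)-\langle\chi,\phi\rangle\mathbb B(\phi)|\le L\|\chi\|+1/i\quad\text{for all admissible }\chi,\tag{13}$$
*is negligible, provided the constant $C_1$ is large enough.*

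*Proof.* For a fixed cell, the vectors in question have $\delta$-nets of cardinality at most $(i/\delta)^C$. By the inequalities of Dudley and Borell, with probability at least $1-e^{-i}$ the noise is bounded by $i$ on these vectors and changes by at most $i^{-2}$ over distances $i^{-3}$. There are only $e^{O(\sqrt i)}$ cells. It therefore suffices to take union bounds over nets with $i^C$ elements per cell.

The first two claims follow from $b=u+O(1)$ and $I(b-C_0L/u)\le i^C$. Cells on which $w<1-C_1/u$ somewhere contribute at most $e^{-u}$ if $C_1$ is large, and $I(b+L^2/u)\le e^{-L^2/2}$. This gives (12).

For fixed $\phi$ and $\chi$, the variable $\mathbb B(\chi)-\langle\chi,\phi\rangle\mathbb B(\phi)$ is independent of $\mathbb B(\phi)$ and has variance at most $\|\chi\|^2$. So violations of (13) contribute at most $i^Ce^{-L^2/2}$. □

Note that (12) gives $|\mathbb B(\phi)|=u+O(1)$. We shall also use that $\langle\phi'-\phi,\phi\rangle=-\frac12\|\phi'-\phi\|^2$ for unit vectors.

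**5.2. Peaks at a fixed time.** Order the points of $D$ by the value of $|G_i|$, breaking ties lexicographically. A *peak* is a point that is best among the points of $D$ within distance $3h$. A cell contains at most one peak. Distinct peaks lie in cells on which the restrictions of $G_i$ are independent.

Let $m_i(x)$ be the expected number of peaks with $|G_i|>x$. This function is continuous, because the maximum of $|G_i|$ over a cell has no atoms.

**Lemma 10.** *There is $a_i=b+O(L/u)$ such that, for every $C$ and uniformly in $|y|\le CL$,*
$$m_i(a_i+y/u)=\exp\big(-y+O(L^{3/2}/u)\big),$$
*and $\mathbf P(\gamma_i\le a_i+y/u)-\exp(-m_i(a_i+y/u))$ is negligible. Moreover, $a_{i+v}-a_i=O(\epsilon/u)$ for $|v|\le T$.*

*Proof.* Fix $p$ and consider $|x-b|\le C'L/u$, where $C'$ is large and $C_0>C'$. Let $R$ be an integer of the order of a large power of $i$. Remove the cells that have some lattice coordinate in a given residue class modulo $R$. The remaining cells form blocks $B$ with independent maxima $M_B=\max_B|G_i|$. Put $S(x)=\sum_B\mathbf P(M_B>x)$.

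By Lemma 9 and averaging, the residue class can be chosen so that the expected number of cells within $4h$ of a removed cell that contain a high vector is $O(i^{-p})$. The expected number of pairs of independent cells in one block that both exceed $x$ is at most $R^di^Ce^{-cu^2}$. These two counts bound the difference between the number of peaks above $x$ and the number of blocks with $M_B>x$. Therefore
$$m_i(x)=S(x)+O(i^{-p}),\qquad\mathbf P(\gamma_i\le x)=e^{-S(x)}+O(i^{-p}).\tag{14}$$

By Lemma 9, we may keep in $S$ only blocks with $\sigma:=\max_B\sigma_i=1+O(1/u)$. The median $\mathfrak m$ of $M_B$ is $O(\sqrt L)$. By Ehrhard's inequality [18], the function $q(x)=\Phi^{-1}(\mathbf P(M_B\le x))$ is concave. By the Gaussian isoperimetric inequality and comparison with a single point,
$$(x-\mathfrak m)/\sigma\le q(x)\le x/\sigma\qquad(x\ge\mathfrak m).$$
Concavity and $q(\mathfrak m)=0$ then give $1/\sigma\le q'(x)\le x/(\sigma(x-\mathfrak m))$. In our range it follows that
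$$-\frac d{dx}\log\mathbf P(M_B>x)=u+O(\sqrt L).$$
Hence, up to a negligible term, $S(b+y/u)=S(b)\exp(-y+O(L^{3/2}/u))$.

We have $m_i(b)\le i^C$ by Lemma 9. Splitting the cells into $3^d$ families of independent cells also gives $m_i(b)\ge\mathbf P(\gamma_i>b)\ge cI(b)/u=c/u$. So the equation $m_i(a_i)=1$ has a solution $a_i=b+O(L/u)$. As $p$ and $C'$ are arbitrary, (14) proves the first assertions.

For the last one, put
$$\delta=(T/u^2)^{\alpha/2},\qquad\Delta=\sqrt T/u .$$
Then $\Delta^2\le\delta\le\Delta$, and
$$uL\delta+u^2\delta\Delta+LT/u=O(\epsilon).\tag{15}$$
The field $\sigma_{i+v}(t)\mathbb B(\theta_i\otimes k_{i+v,t})$ has the same law as $G_{i+v}$. W.o.p. its absolute maximum and that of $G_i$ are attained at high vectors. Apply (13) at each of the two maximizers with $\chi=\theta_i\otimes(k_{i+v,t}-k_{i,t})$. By (9), (10) and (15), the two maxima differ by $O(L\delta+u\delta^2)=O(\epsilon/u)$. Comparing their distribution functions finishes the proof. □

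This proves (6). From now on put $Y_\tau(t)=u_\tau(|G_\tau(t)|-a_\tau)$.

**5.3. Paths attached to peaks.** Let $i\ge i_0$ be an integer, with $i_0$ large. The *level* of a peak $t$ at time $i$ is $y=-\log m_i(|G_i(t)|)$. Call $(i,t)$ a *candidate* if $y>-3L$.

Levels of candidates have intensity exactly $e^{-y}dy$ on $(-3L,\infty)$. For every $C$, a level above $CL$ occurs with probability at most $i^{-C}$. So Lemma 10 shows that w.o.p. $y\approx Y_i(t)$ for all peaks with $Y_i(t)\ge-4L$.

Let $N_i$ be the number of candidates at time $i$. Lemma 9 and finite range dependence give $\mathbf EN_i^2\le i^C$. Consequently
$$\mathbf E[N_i;\Omega^c]\ \text{ is negligible whenever }\Omega\text{ holds w.o.p.}\tag{16}$$

Assign each candidate to one cell containing it, by a fixed rule. Supply every pair (time, cell) with independent auxiliary variables, including a standard normal variable $\xi'$. For a candidate $(i,t)$ and $|v|\le T$ put
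$$W(v)=u\operatorname{sign}(\xi_i(t))\Big[\mathbb B\big((e_v-\langle e_v,\theta_i\rangle\theta_i)\otimes k_{i,t}\big)+\langle e_v,\theta_i\rangle\xi'\Big].$$
Continue $W$ beyond $[-T,T]$ by auxiliary Brownian motions. The vectors in the first term are orthogonal to all vectors $\theta_i\otimes k$. So, given the field $G_i$, the process $W$ is a standard two-sided Brownian motion.

The *path* of the candidate is
$$z(\tau)=y+W(\tau-i)-|\tau-i|/2.$$
By shift invariance of $\nu$, the paths of the candidates at time $i$ have intensity exactly
$$\mathbf 1\{z(i)>-3\log i\}\,\nu(dz).\tag{17}$$
W.o.p. all these candidates satisfy $|\xi'|\le L$ and
$$y\le L^2,\qquad|W(v)|\le L^2+|v|/4\ \text{ for all }v,\qquad\max_{[i,i+1]}|z-y|\le L/4.\tag{18}$$
In particular, $|J(z)-i|\le L^3/2$, and $z(\tau)<-4\log\tau$ whenever $\tau\ge1$ and $|\tau-i|\ge L^3/2$.

**Lemma 11.** *The following hold w.o.p.*

*(a) For every candidate $(i,t)$ and all $|v|\le T$,*
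$$z(i+v)\approx Y_{i+v}(t)\approx\max_{t'\in D,\ |t'-t|\le3h}Y_{i+v}(t').$$

*(b) Every $t'$ with $Y_i(t')\ge-4L$ lies within $h$ of a peak that is at least as high.*

*(c) If $\tau\in[i,i+1]$ and $Y_\tau(t')\ge-L$, then $t'$ lies within $h$ of a candidate at time $i$.*

*(d) If $(i,t)$ and $(j,t')$ are candidates with $i/C_0\le j\le i$ and $|t-t'|\le C_0h(j)$, then $i-j\le CL^2$ and $|t-t'|\le h(j)$.*

*Proof.* (a) Write $k=k_{i,t}$, $\phi=\theta_i\otimes k$ and $\xi=\mathbb B(\phi)$. By symmetry assume $\xi>0$. The vector
$$\chi=\theta_{i+v}\otimes k_{i+v,t}-\phi-e_v\otimes k$$
has norm $O(\delta)$ by (10) and (11). Also
$$\langle\theta_{i+v}\otimes k_{i+v,t},\phi\rangle=1-\frac{|v|}{2u^2}+O(\delta^2),\qquad\langle e_v,\theta_i\rangle=O(T/u^2).$$
Since $\xi=u+O(1)$, relations (13) and (15) give
$$u(\xi_{i+v}(t)-\xi)\approx W(v)-|v|/2.$$
Now $\sigma_i(t)=1+O(1/u)$, so (9) and Lemma 10 give the first relation in (a).

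Let $t'$ attain the maximum in (a). Multiply $k_{i,t'}$ and $k_{i+v,t'}$ by the sign of $\xi_{i+v}(t')$, and call the results $k'$ and $k'_v$. Put $\phi'=\theta_{i+v}\otimes k_v'$. By the first relation, (9) and (18), $\mathbb B(\phi')\ge\xi-CT/u$. On the other hand, (13) gives
$$\mathbb B(\phi')\le\xi-\tfrac12\xi\|\phi'-\phi\|^2+L\|\phi'-\phi\|+1/i.\tag{19}$$
Hence $\|\phi'-\phi\|\le C\Delta$, and therefore $\|k'-k\|\le C\Delta$.

Now take
$$\chi=(\phi'-\theta_i\otimes k')-(\theta_{i+v}\otimes k_{i+v,t}-\phi).$$
It differs from $(\theta_{i+v}-\theta_i)\otimes(k'-k)$ by $O(\delta)$, so $\|\chi\|\le C\delta$. All four spatial unit vectors are within $C\Delta$ of $k$, so
$$\langle\chi,\phi\rangle=(\langle\theta_{i+v},\theta_i\rangle-1)(\langle k',k\rangle-1)+O(\delta\Delta)=O(\delta\Delta).$$
By (13) and (15), $u\mathbb B(\chi)\approx0$. Thus the increment of $|\xi|$ at $t'$ exceeds the increment at $t$ by at most $C\epsilon/u$. Since $|G_i(t')|\le|G_i(t)|$, relation (9) gives $Y_{i+v}(t')\le Y_{i+v}(t)+C\epsilon$.

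(b) Let $t$ be the best point within $5h$ of $t'$. If $|t-t'|>h$, then $k_{i,t}$ and $k_{i,t'}$ are orthogonal, and (13) gives $|\xi_i(t)|\le L+1$. This is impossible. So $|t-t'|\le h$, and $t$ is a peak.

(c) Apply (13) with $\phi=\theta_\tau\otimes k_{\tau,t'}$ and $\chi=\theta_i\otimes k_{i,t'}-\phi$. Since $\|\chi\|\le(1+o(1))/u$, we obtain $Y_i(t')\ge-5L/2$. Now use (b).

(d) Let $\phi$ and $\phi'$ be the unit vectors of the two candidates, with signs chosen so that $\mathbb B$ is positive on them. We have
$$\langle\theta_i,\theta_j\rangle=e^{-(s_i-s_j)/2}+O(1/i),\qquad\mathbb B(\phi')\ge cu.$$
Applying (13) with $\chi=\phi'$ shows that $s_i-s_j\le C$. Then $b_i-b_j=O(1/u)$, and (9) and (12) give $\mathbb B(\phi')\ge\mathbb B(\phi)-CL^2/u$. As in (19), it follows that $\|\phi'-\phi\|\le CL/u$. Hence $s_i-s_j\le CL^2/u^2$, and the two kernel windows overlap. □

**5.4. Selection of one path for each peak.** Call candidates $(i,t)$ and $(j,t')$ with $j\le i$ *related* if $i-j\le\log^3j$ and $|t-t'|\le3h(j)$. This defines a symmetric relation. Let $\Omega_i$ be the event that all the conclusions of Subsection 5.3 hold at all integer times in $[i/2,2i]$. It holds w.o.p.

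On $\Omega_i$, Lemma 11(d) shows that the candidates related to a candidate $(i,t)$ form an equivalence class, with at most one member at each time. Let $z$ be the path of $(i,t)$. Lemma 11(a),(b) gives two further facts.

**(R1)** A member of the class at time $j$ has level $\approx z(j)$, and its path is $\approx z$ on $[i,i+1]$. Indeed, each of the two candidates lies in the ball over which the maximum is taken for the other.

**(R2)** If $j\ge i_0$ and $z(j)>-3\log j+C\epsilon$, then the class has a member at time $j$.

Add to the level of each candidate an auxiliary variable with distribution function $e^{-e^{-x}}$. *Select* the candidate if this sum is the largest among the candidates related to it. On $\Omega_i$, each class meeting time $i$ has exactly one selected member. Given all the other randomness, a candidate of level $y$ is selected with probability
$$e^y\Big/\sum e^{y'},\tag{20}$$
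where $y'$ runs over the levels of the related candidates, including itself.

Let $\Xi_i$ be the point process of paths selected at time $i$, and let $\Xi=\sum_i\Xi_i$.

**Lemma 12.** *The process $\Xi$ can be coupled with a Poisson process of the same intensity so that a.s. they differ by finitely many paths.*

*Proof.* We use two known results.

The first is the process version of the Chen–Stein bound [22, Theorem 2]. Suppose that each indicator $I_a$ is independent of the family of indicators outside a neighbourhood of $a$. Then the total variation distance between $(I_a)$ and independent Poisson variables with the same means is at most $4(\Sigma_1+\Sigma_2)$. Here $\Sigma_1$ is the sum of $\mathbf EI_a\mathbf EI_{a'}$ over ordered pairs of neighbours, and $\Sigma_2$ is the sum of $\mathbf EI_aI_{a'}$ over ordered pairs of distinct neighbours. The bound extends to marked indicators, because splitting the indicators according to a finite partition of the marks changes neither sum.

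The second is Goldstein's theorem [23]. If the total variation distance between the laws of the tails of two random sequences tends to zero, then the sequences can be coupled so that a.s. they eventually coincide.

Let $a$ be a pair (time $i$, cell). Let $I_a$ indicate a selected candidate, marked by its path. Regard each auxiliary variable as located at its own cell and at its own time $s_j$. Then $I_a$ and its mark are determined by the randomness in the product of $[s_i/3,s_i+1]$ and the $10h$-neighbourhood of the cell. Declare two indices neighbours if these sets meet. An index at time $i$ has at most $Ci$ neighbours at times $j\le i$, and they satisfy the hypotheses of Lemma 11(d) if $C_0$ is large.

Consider the pairs whose later time is $i$. Their contribution to $\Sigma_1$ is at most $Ci^4e^{-cu^2}$. On $\Omega_i$, neighbouring candidates are related and cannot both be selected. So their contribution to $\Sigma_2$ is at most $Ci\,\mathbf E[N_i;\Omega_i^c]$. Both contributions are negligible.

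Thus the distance between $(\Xi_i)_{i\ge m}$ and independent Poisson processes with the same intensities tends to zero as $m\to\infty$. Goldstein's theorem completes the proof. □

Put $E=\{z:\ J(z)\ge i_0,\ z(J(z))>-2\log J(z)\}$.

**Lemma 13.** *On $E$, the intensity of $\Xi$ differs by a finite signed measure from $\varrho\,\nu$, where $|\log\varrho(z)|\le C\epsilon_{J(z)}$.*

*Proof.* For $z\in E$ put
$$\pi_i(z)=\frac{e^{z(i)}\mathbf 1\{z(i)>-3\log i\}}{\sum_{j\ge i_0}e^{z(j)}\mathbf 1\{z(j)>-3\log j\}},\qquad\text{so that}\quad\sum_{i\ge i_0}\pi_i(z)=1.$$
Consider a candidate at time $i$ with path $z\in E$, on the event $\Omega_i$. We compare (20) with $\pi_i(z)$.

By (R1), the terms present in both denominators agree up to factors $e^{O(\epsilon)}$. By (R1), (R2) and (18), there are $O(L^3)$ other terms, each of size $O(i^{-3})$. Since $z\in E$ and $|J(z)-i|\le L^3$, the denominator of $\pi_i$ is at least $ci^{-2}$. As $L^3/i=O(\epsilon)$, the probability (20) equals $\pi_i(z)\exp(O(\epsilon_{J(z)}))$.

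Off $\Omega_i$, replace (20) by $\pi_i(z)$. By (16), this changes the intensity of $\Xi_i$ on $E$ by a measure of negligible total variation. By (17), the modified intensity has density $\pi_i(z)\exp(O(\epsilon_{J(z)}))$ with respect to $\nu$. Sum over $i$. □

**5.5. End of the proof.** Almost surely $\Omega_i$ holds for all large $i$, and each individual path decreases linearly at infinity. Let $\tau\in[i,i+1]$ be large.

By Lemma 10 and the Borel–Cantelli lemma, the best peak at time $i$ eventually has level above $-L/2$. Hence (18) and Lemma 11(a) give $\max_tY_\tau(t)\ge-0.8L$.

By Lemma 11(c),(a), this maximum is $\approx z(\tau)$ for the path $z$ of some candidate at time $i$. By (R1), the same is true of the selected path in its class. That path exceeds $-3L/2$ at time $i$, by (18), and so belongs to $E$.

Conversely, a selected path that exceeds $-L$ at $\tau$ comes from a time within $L^3$ of $\tau$. By Lemma 11(a), its value at $\tau$ is at most $\max_tY_\tau(t)+C\epsilon$. We conclude that
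$$u_\tau(\gamma_\tau-a_\tau)=\max_{z\in\Xi\cap E}z(\tau)+O(\epsilon_\tau),\qquad\max_{z\in\Xi\cap E}z(\tau)\ge-0.9L.\tag{21}$$

Extend $\varrho$ by 1 outside $E$. Poisson processes whose intensities differ by a finite measure can be coupled so that they differ by finitely many points. So Lemmas 12 and 13 provide a Poisson process $\Xi'$ with intensity $\varrho\,\nu$ that agrees with $\Xi$ on $E$, apart from finitely many paths.

Since $\varrho$ is bounded, Lemma 7(a) shows that, for large $\tau$, every path of $\Xi'$ exceeding $-L$ at $\tau$ belongs to $E$ and has $|J(z)-i|\le L^3$. Therefore (21) holds with $\Xi'$ in place of $\Xi\cap E$.

It remains to remove the factor $\varrho$. Write $z=y+\omega$, where $y=z(J(z))$. Adding a constant $x$ to all paths of a set multiplies its $\nu$-measure by $e^{-x}$. Hence $\nu(dz)=e^{-y}dy\,Q(d\omega)$ for a $\sigma$-finite measure $Q$. Replace each path $y+\omega$ of $\Xi'$ by $y^*+\omega$, where
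$$y^*=-\log\int_y^\infty\varrho(x+\omega)e^{-x}dx .$$
This map carries $\varrho\,\nu$ to $\nu$. So the maximum $\zeta$ of the new paths is exactly a Brown–Resnick process.

The value of $J$ does not depend on $y$. Hence $|y^*-y|\le C\epsilon_{J(z)}$ if $J(z)\ge i_0$, and $y^*=y$ otherwise. Paths exceeding $-L$ at $\tau$ are therefore moved by $O(\epsilon_\tau)$. All other paths stay below $-L+C$ at $\tau$ and do not affect the maximum. Now (21) gives
$$u_\tau(\gamma_\tau-a_\tau)=\zeta(\tau)+O(\epsilon_\tau)\quad\text{a.s.},$$
and Proposition 6 is proved. □
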